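# STATISTICS ON RIEMANNIAN MANIFOLDS: A SHORT PROOF OF THE CURVATURE BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a distribution supported in a suitable geodesic ball of a manifold with sectional curvatures at most $C$, A. Bhattacharya and R. Bhattacharya bounded from below the Hessian that enters the asymptotic dispersion of the sample intrinsic mean. They also computed it when the curvature is constant. We obtain their theorem by integrating a single identity, with no Jacobi fields and no comparison theorem. The same identity gives the Hessian on the planar shape space, and its nonsingularity, for distributions supported in a ball of radius $\pi/4$.

*Key words and phrases.* Intrinsic mean, Hessian comparison, planar shape space.

## 1. Introduction

Large sample tests for the mean of manifold-valued data require the inverse of an expected Hessian, and curvature determines how far this matrix departs from its Euclidean value. Let $(M,g)$ be a complete connected Riemannian manifold of dimension $d$, with distance $d_g$. Let $Q$ be a probability measure on $M$ whose **Fréchet function**

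$$F(q)=\int_M d_g^2(q,m)\,Q(dm),\qquad q\in M, \tag{1.1}$$

is finite. Throughout, $C$ is an upper bound for the sectional curvatures, the **injectivity radius** $\operatorname{inj}(M)$ is positive, and

$$r_*=\min\{\operatorname{inj}(M),\ \pi/\sqrt C\},$$

where $\pi/\sqrt C$ means $\infty$ if $C\le0$. When $Q$ is supported in an open geodesic ball $B=B(p,r_*/2)$, the restriction of $F$ to $B$ has a unique minimizer $\mu_I$, the **intrinsic mean** of $Q$ in $B$ (Karcher [6], W. S. Kendall [8]).

The main theorem of Bhattacharya and Bhattacharya [2, Theorem 2.2] describes the first two derivatives of $d_g^2(\cdot,m)$ at $\mu_I$. Our aims are (i) to give a short, self-contained proof of the whole theorem, (ii) to deduce that the expected Hessian is positive definite whenever $\operatorname{supp}(Q)\subseteq B$, and (iii) to treat the **planar shape space** $\Sigma_2^k$ by the same identity.

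The substance of the theorem is the classical Hessian comparison inequality for $\rho=d_g(m,\cdot)$, together with its equality case. The usual proofs are of two kinds. Those of the first kind use Jacobi fields ([2], [6]). One varies a geodesic, splits the variation field into tangential and normal parts, derives a differential inequality for the length of the normal part, and applies Sturm's argument. The equality case is obtained separately, by solving the Jacobi equation. Those of the second kind use the Riccati equation for $\operatorname{Hess}\rho$ (Eschenburg and Heintze [5], Lee [10, Chapter 11], Petersen [13]; recent accounts are Li [11] and Mantegazza and Oronzio [12]). Here $\operatorname{Hess}\rho$ has a pole at $m$. One must find its behavior at the pole and then compare singular solutions, either as matrices or through their extreme eigenvalues.

Our proof descends from the second kind, but it has no pole and needs neither of these two steps. We work from the outset with a tensor $A$ that is smooth at $m$, vanishes there, and measures the gap in the desired inequality. The definition of curvature gives an equation for $A$, and one integration expresses the gap as an integral of $C$ minus sectional curvature. This formula gives the inequality and the equality case together, in all directions and for every sign of $C$.

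Two ideas are borrowed. The vector field $V$ below is the gradient of the familiar modified distance function, which is commonly used to restate the comparison once it has been proved (see [11, Sections 2.4–2.5]). Our integrating factor is a nonsingular form of the one that Eschenburg and Heintze [5] apply to the difference of two Riccati solutions. The simplification comes from combining the two before any comparison is made. From geometry, the proof takes only normal coordinates, the Gauss lemma and the definition of curvature, all of which are in [10].

## 2. Asymptotic dispersion and curvature

Suppose $\operatorname{supp}(Q)\subseteq B=B(p,r_*/2)$. Any two points of $B$ are less than $r_*$ apart, so $\phi=\exp_{\mu_I}^{-1}$ is a chart on $B$. An orthonormal basis identifies $T_{\mu_I}M$ with $\mathbb R^d$. Let $X_1,X_2,\dots$ be independent with law $Q$, and put

$$\tilde X_j=\phi(X_j),\qquad h(x,y)=d_g^2(\phi^{-1}x,\phi^{-1}y),\qquad \Lambda=E\big[D_aD_bh(\tilde X_1,0)\big]_{a,b=1}^d,$$

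where $D_a=\partial/\partial y^a$. The interest of $\Lambda$ comes from the central limit theorem of [3, Theorem 2.1], which is not used in our proofs. If $Q$ has compact support and $\Lambda$ is nonsingular, the sample intrinsic mean $\mu_{nI}$ satisfies

$$\sqrt n\,\phi(\mu_{nI})\xrightarrow{\mathcal L}N(0,\Lambda^{-1}\Sigma\Lambda^{-1}),\qquad \Sigma=\operatorname{Cov}\big(D_ah(\tilde X_1,0)\big)_{a=1}^d .$$

Let $u$ solve $u''=-Cu$ with $u(0)=0$ and $u'(0)=1$. Then $u>0$ on $(0,r_*)$. Define

$$f(t)=\frac{t\,u'(t)}{u(t)}=\begin{cases}1,&C=0,\\ \sqrt C\,t\cot(\sqrt C\,t),&C>0,\\ \sqrt{-C}\,t\coth(\sqrt{-C}\,t),&C<0,\end{cases}$$

and

$$G(x)=\left[\frac{1-f(|x|)}{|x|^2}\,x^ax^b+f(|x|)\,\delta_{ab}\right]_{a,b=1}^d,$$

with $f(0)=1$ and $G(0)=I$. The matrix $G(x)$ has eigenvalue $1$ on $x$ and eigenvalue $f(|x|)$ on $x^\perp$. Inequalities between symmetric matrices refer to their quadratic forms.

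**Theorem 2.1** ([2, Theorem 2.2]). *Let $\operatorname{supp}(Q)\subseteq B(p,r_*/2)$. For every $x\in\phi(B)$,*

$$D_ah(x,0)=-2x^a,\qquad 1\le a\le d, \tag{2.1}$$

$$[D_aD_bh(x,0)]\ \ge\ 2G(x). \tag{2.2}$$

*If the sectional curvature is identically $C$, then (2.2) is an equality and*

$$\Lambda=2E\,G(\tilde X_1). \tag{2.3}$$

*Whether or not the curvature is constant, $\Lambda$ is positive definite if also $\operatorname{supp}(Q)\subseteq B(\mu_I,r_*/2)$.*

A word on the expectations is needed. If $r_*<\infty$, the support of $Q$ is compact and they are finite. If $r_*=\infty$, then $C\le0$ and $1\le f(t)\le1+\sqrt{-C}\,t$, so $E\,G(\tilde X_1)$ is finite because $F$ is. For unbounded support and variable curvature, $\langle\Lambda v,v\rangle$ is read as the expectation of the corresponding quadratic form, which is nonnegative by (2.2), and the value $+\infty$ is allowed.

*Proof.* Let $m=\phi^{-1}(x)$, $r=|x|<r_*$ and $\rho=d_g(m,\cdot)$. Since the coordinates are normal at $\mu_I$, the left sides of (2.1) and (2.2) are the gradient and Hessian of $\rho^2$ at $\mu_I$. As $h(0,y)=|y|^2$, we may assume $r>0$. Let $\gamma:[0,r]\to M$ be the minimizing unit speed geodesic from $m$ to $\mu_I$. By the Gauss lemma, $N=\operatorname{grad}\rho$ is the unit radial field on $B(m,r_*)\setminus\{m\}$. At $\mu_I$ it equals $\dot\gamma(r)=-x/r$, which gives (2.1).

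On $B(m,r_*)$ put

$$V=u(\rho)N,\qquad c=u'(\rho),\qquad HZ=\nabla_ZV,\qquad A=H-cI .$$

In normal coordinates $z$ centered at $m$ we have $V=\frac{u(|z|)}{|z|}\sum z^a\partial_a$. Both $u(t)/t$ and $u'(t)$ are power series in $t^2$ with constant term $1$. Hence $V$, $c$ and $A$ are smooth at $m$ as well, and $A=0$ there. Away from $m$,

$$A=u(\rho)\operatorname{Hess}\rho-c\,(I-N\otimes N).$$

So $A$ is symmetric, and $AV=0$ because $\nabla_NN=0$. Since $\operatorname{Hess}\rho^2=2N\otimes N+2\rho\operatorname{Hess}\rho$, we also get

$$[D_aD_bh(x,0)]=2G(x)+\frac{2r}{u(r)}\,A\big|_{\mu_I}. \tag{2.4}$$

Now use $\nabla_VV=cV$, $\operatorname{grad}c=-CV$ and $[Z,V]=HZ-\nabla_VZ$ in the definition of the curvature tensor. For any vector field $Z$,

$$\begin{aligned}
R(Z,V)V&=\nabla_Z\nabla_VV-\nabla_V\nabla_ZV-\nabla_{[Z,V]}V\\
&=-C\langle Z,V\rangle V+cHZ-(\nabla_VH)Z-H^2Z\\
&=C\big(|V|^2Z-\langle Z,V\rangle V\big)-(\nabla_VA+cA+A^2)Z .
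\end{aligned}$$

Along $\gamma$ we have $V=u\dot\gamma$ and $c=u'$. With a prime denoting covariant differentiation along $\gamma$, the last identity becomes

$$(uA)'+A^2=u^2K,\qquad\text{where}\quad KZ=C\big(Z-\langle Z,\dot\gamma\rangle\dot\gamma\big)-R(Z,\dot\gamma)\dot\gamma. \tag{2.5}$$

The curvature bound says that $K\ge0$, and $K=0$ if the curvature is identically $C$.

Since $A$ is smooth and vanishes at $m$, the quotient $A/u$ extends continuously to $[0,r]$. Given $v\in T_{\mu_I}M$, the linear equation $Y'=\frac12(A/u)Y$ with $Y(r)=v$ therefore has a solution on $[0,r]$. By (2.5) and the symmetry of $A$,

$$\langle uAY,Y\rangle'=\langle(uA)'Y,Y\rangle+\langle AY,AY\rangle=u^2\langle KY,Y\rangle .$$

Integrating from $0$ to $r$ and substituting in (2.4), we obtain

$$\sum_{a,b}v^av^bD_aD_bh(x,0)=2\langle G(x)v,v\rangle+\frac{2r}{u(r)^2}\int_0^ru^2\langle KY,Y\rangle\,dt. \tag{2.6}$$

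This proves (2.2) and its equality case, and (2.3) follows on taking expectations. Finally, $f>0$ on $[0,r_*/2)$. So if $\operatorname{supp}(Q)\subseteq B(\mu_I,r_*/2)$, then $G(\tilde X_1)$ is positive definite almost surely, and $\Lambda\ge2E\,G(\tilde X_1)$ is positive definite. $\square$

*Remark 2.1.* The curvature bound was used only for the sign of $K$. The identities (2.4)–(2.6) hold for any real number $C$, provided $r<\operatorname{inj}(M)$ and $u>0$ on $(0,r]$. In particular, (2.2) holds for every upper curvature bound $C$ with $|x|<\pi/\sqrt C$, even if a different bound was used to define $r_*$. Nor did the proof use that $\mu_I$ is a mean: it shows that $A\ge0$ on all of $B(m,r_*)$, for every $m\in M$.

Using that $\mu_I$ is a mean removes the second support condition from Theorem 2.1. This fact is due to Afsari [1], who derives it from triangle comparison in his proof of the uniqueness of the mean. Related variance inequalities in $\mathrm{CAT}(\kappa)$ spaces are proved by Boukhateb, Brunel and Stromme [4, Proposition 4.6] and Schötz [14, Theorem A.2]. We keep Afsari's idea of bringing in the center $p$, and obtain the required cosine inequality directly from $A\ge0$.

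**Corollary 2.2.** *Let $\operatorname{supp}(Q)\subseteq B(p,r_*/2)$. Then $\Lambda$ is positive definite. More precisely, $\Lambda\ge2I$ if $C\le0$, and*

$$\Lambda\ \ge\ 2E\big[\cos\big(\sqrt C\,d_g(p,X_1)\big)\big]\,I\qquad\text{if }C>0 .$$

*Proof.* If $C\le0$, then $f\ge1$, so $G\ge I$ and (2.2) suffices. Otherwise rescale the metric so that $C=1$, which does not change $\Lambda$. Then $f(t)=t\cot t\le1$ on $[0,\pi)$, so (2.2) gives $\Lambda\ge2E[f(|\tilde X_1|)]\,I$.

Form $V$, $c$ and $A$ with $p$ as the center. Then $c=\cos d_g(p,\cdot)$ is positive on $B$, and by Remark 2.1,

$$\operatorname{Hess}c=-cI-A\le-cI\qquad\text{on }B(p,r_*).$$

Let $m=\phi^{-1}(x)\in B$ with $r=|x|>0$, and let $\eta(t)=\exp_{\mu_I}(tx/r)$ for $0\le t\le r$. Each point of $\eta$ is within $r_*/2$ of an endpoint, so $\eta$ lies in $B(p,r_*)$. Thus $\psi=c\circ\eta$ satisfies $\psi''+\psi\le0$, and

$$\psi(r)-\psi(0)\cos r-\psi'(0)\sin r=\int_0^r(\psi''+\psi)(t)\sin(r-t)\,dt\le0 .$$

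Multiplying by $r/\sin r\ge1$ and using $\psi(r)=c(m)>0$, we get

$$c(m)\le c(\mu_I)f(|x|)+\langle\operatorname{grad}c(\mu_I),x\rangle. \tag{2.7}$$

This also holds for $x=0$. Since $\mu_I$ minimizes $F$ on the open set $B$ and $Q$ has compact support, differentiating (1.1) and using (2.1) gives $E\tilde X_1=0$. Integrating (2.7) against $Q$ now yields

$$0<E\,c(X_1)\le c(\mu_I)\,Ef(|\tilde X_1|).$$

As $0<c(\mu_I)\le1$, we conclude that $Ef(|\tilde X_1|)\ge E\,c(X_1)>0$. $\square$

## 3. Application to planar shapes

For $k\ge3$, the space $\Sigma_2^k$ of shapes of $k$ points in the plane is isometric to $\mathbb CP^{k-2}$ with holomorphic sectional curvature $4$ (D. G. Kendall [7]). We use the following standard facts about this space (see [13]). Its injectivity radius is $\pi/2$, and multiplication of tangent vectors by $i$ is parallel. For a unit vector $e$, the operator $R(\cdot,e)e$ has eigenvalue $4$ on $ie$ and eigenvalue $1$ on $\{e,ie\}^\perp$. We may therefore take $C=4$ and $r_*=\pi/2$. Inner products below are real.

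The Hessian of the squared distance in constant holomorphic curvature is known (W. S. Kendall and Le [9]). Here it is read off from (2.5).

**Theorem 3.1.** *Let $Q$ be a probability measure on $\Sigma_2^k$, $k\ge3$, with $\operatorname{supp}(Q)\subseteq B(p,\pi/4)$, and put $d_1=d_g(X_1,\mu_I)$. Then $\Lambda$ is positive definite, and for $v\in T_{\mu_I}\Sigma_2^k$,*

$$\langle\Lambda v,v\rangle=2E\left[d_1\cot d_1\,|v|^2+\frac{1-d_1\cot d_1}{d_1^2}\langle\tilde X_1,v\rangle^2-\frac{\tan d_1}{d_1}\langle i\tilde X_1,v\rangle^2\right], \tag{3.1}$$

*where the bracket means $|v|^2$ when $d_1=0$.*

*Proof.* Positive definiteness is Corollary 2.2. For (3.1), fix $x\ne0$ and return to the notation of the proof of Theorem 2.1. Let $W$ be a parallel field along $\gamma$ with $KW=0$. By (2.5), the field $P=uAW$ solves $P'=-(A/u)P$ with $P(0)=0$, so $P\equiv0$. By (2.4), the matrices $\frac12[D_aD_bh(x,0)]$ and $G(x)$ then agree on $W(r)$.

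By Remark 2.1 we may apply this with $C=4$ to $W=\dot\gamma$ and $W=i\dot\gamma$, and with $C=1$ to parallel fields orthogonal to both. Hence $\frac12[D_aD_bh(x,0)]$ has the eigenvalues

$$1\ \text{ on }x,\qquad 2r\cot2r=r\cot r-r\tan r\ \text{ on }ix,\qquad r\cot r\ \text{ on }\{x,ix\}^\perp .$$

Taking expectations gives (3.1). $\square$

*Remark 3.1.* In [2, Theorem 3.1], positive definiteness is stated under the standing hypothesis $\operatorname{supp}(Q)\subseteq B(p,\pi/4)$ together with $\operatorname{supp}(Q)\subseteq B(\mu_I,R_0)$, where $R_0\in(0,\pi/2)$ solves $\tan R_0=2R_0$. Theorem 3.1 shows that the first hypothesis is enough.

*Remark 3.2.* In the expressions for $\Lambda$ printed after (3.13) in [2], the last two terms of (3.1) carry the opposite signs. The signs in (3.1) can be checked independently. The identity $h(x,tx)=(1-t)^2|x|^2$ for small $t$ forces the eigenvalue $1$ on $x$. The space $\Sigma_2^3$ has constant curvature $4$, so for $k=3$ Theorem 2.1 forces the eigenvalue $2r\cot2r$ on $ix$.
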